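\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\vc}{vec}

\title{A short proof of the perturbation formula for the generic total least
squares problem with linear equality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the total least squares problem with linear equality constraint
(TLSE), with a constraint matrix of full row rank and under the usual genericity
condition. Liu and Jia obtained the Fr\'echet derivative of its solution, and
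from it the condition numbers, as a limit of weighted unconstrained problems.
We give an elementary, self-contained proof of their theorem under the same
hypotheses, including differentiability in a neighborhood and the quadratic
remainder. The proof rests on two exact identities that hold between any two
generic problems of the same size. The first order formula results when the
perturbed vectors in these identities are replaced by the unperturbed ones.
No weighting, expansion of singular vectors, implicit function theorem or
earlier perturbation result for total least squares is used.
\end{abstract}

\section{Introduction}

When both sides of an overdetermined system $Ax\approx b$, with
$A\in\R^{q\times n}$ and $b\in\R^q$, carry errors, the total least squares (TLS)
model \cite{gv} asks for the smallest correction of the data that makes the
system consistent. If $x$ must also satisfy some linear equations exactly, one
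arrives at the TLS problem with linear equality constraint (TLSE),
\begin{equation}\label{tlse}
\min_{E,f,x}\|[E\quad f]\|_F\qquad\text{subject to}\qquad
(A+E)x=b+f,\quad Cx=d,
\end{equation}
where $C\in\R^{p\times n}$ has full row rank. Dowling et al.\ \cite{ddl} solved
\eqref{tlse} by a QR factorization and a singular value decomposition (SVD), and
Schaffrin \cite{sc} derived its Lagrange conditions. Liu et al.\ \cite{ljys} gave
a genericity condition for uniqueness and a closed form of the solution.

The condition numbers of a problem are determined by the derivative of its
solution with respect to the data \cite{ri}. For the TLS problem, Baboulin and
Gratton \cite{bg} found this derivative by differentiating the closed form of the
solution, which involves the derivative of a singular value. Li and Jia
\cite{lij} differentiated the stationarity condition of a Rayleigh quotient. This
requires knowing first that the solution is smooth, and then computing two
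matrices of second derivatives; see also \cite[Theorem~1]{lzs}.

For the TLSE problem the derivative is the main result of Liu and Jia
\cite[Theorem~3.4]{lj}. They give the constraint a weight $\epsilon^{-1}$, apply
the TLS formula of \cite{bg,lij} to the weighted problem, and let
$\epsilon\to0$. The argument needs the convergence theory of \cite{ljys}, the
limit of a block inverse, Stewart's expansion of a scaled SVD \cite{st}, and an
interchange of the limit with differentiation. Liu, Jia and Wei \cite{ljw}
extended the same method to several right-hand sides, and Samar \cite{sa} quoted
the formula in order to study structured condition numbers. Liu, Chen and Zhang
\cite{lcz} obtained error bounds for perturbations of unequal magnitudes. We know
that paper only from its description in \cite{lj,ljw} and make no comparison with
its proofs.

Here we prove the theorem of Liu and Jia without differentiating anything. The
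vector $t$ in their formula arises in \cite{lj} as a limit of rescaled left
singular vectors, but it is just the Lagrange multiplier stacked on the residual.
In terms of $t$ the optimality conditions are a pair of equations, \eqref{pair}
below, in which $C$ and $A$ are treated together. Multiplying the perturbed pair
by unperturbed quantities gives exact expressions for the change in the solution
and in the minimum value. Continuity is then enough to finish the proof.

Two classical ideas lie behind this argument. Comparing the augmented systems of
the original and perturbed problems is a standard method for least squares, with
or without constraints \cite{bj,ch,el}. Testing each of two symmetric eigenvalue
equations against the eigenvector of the other is the usual way to compare their
eigenvalues. Our contribution is to combine the two for the TLSE problem. The
first order formula and the condition numbers are due to Liu and Jia.

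Section~2 derives the optimality conditions from \eqref{tlse}. Section~3 proves
the exact identities and the theorem, and these two sections contain the whole
proof. Section~4 recovers the compact formula and the bounds for the condition
numbers, Section~5 gives an example that can be checked by hand, and Section~6
concludes.

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm and $M^\dag$ for the Moore--Penrose inverse. If $M$ has full row
rank, then $M^\dag=M^T(MM^T)^{-1}$, and $M^\dag M=M^T(M^\dag)^T$ is the orthogonal
projector onto $(\ker M)^\perp$. The column-stacking operator and the Kronecker
product satisfy $\vc(XYZ)=(Z^T\otimes X)\vc(Y)$.

\section{Preliminaries}

Let $m=p+q$ and
\[
L=\begin{bmatrix}C\\A\end{bmatrix},\qquad
h=\begin{bmatrix}d\\b\end{bmatrix},\qquad
\wt C=[C\quad d],\qquad \wt A=[A\quad b],\qquad \wt L=[L\quad h].
\]
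Let the columns of $Q_2$ and $\wt Q_2$ be orthonormal bases of $\ker C$ and
$\ker\wt C$. The smallest singular values of $AQ_2$ and $\wt A\wt Q_2$ are
\[
\overline\sigma=\min_{Cv=0,\ \|v\|_2=1}\|Av\|_2,\qquad
\wt\sigma=\min_{\wt Cw=0,\ \|w\|_2=1}\|\wt Aw\|_2 .
\]
We call the data $\wt L$ \emph{generic} if
\begin{equation}\label{gen}
\operatorname{rank}C=p\qquad\text{and}\qquad\overline\sigma>\wt\sigma .
\end{equation}
This is the hypothesis of \cite{lj}, where the two numbers are denoted by
$\overline\sigma_{n-p}$ and $\wt\sigma_{n-p+1}$. For generic data put
$\lambda=\wt\sigma^2$. Then $S=Q_2^TA^TAQ_2-\lambda I_{n-p}$ is positive
definite, and we define
\begin{equation}\label{def}
\cK=Q_2S^{-1}Q_2^T,\qquad C_A^\dag=(I_n-\cK A^TA)C^\dag,\qquad
N=[C_A^\dag\quad \cK A^T].
\end{equation}
These matrices do not depend on the choice of $Q_2$. (If $p=n$, read
$\overline\sigma=\infty$ and $\cK=0$.)

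The following lemma is known in substance \cite{ddl,ljys,sc}. We prove it in the
form that we need.

\begin{lem}\label{lem:opt}
For generic data, problem \eqref{tlse} has a unique solution $x$. With
\begin{equation}\label{zt}
z=\begin{bmatrix}x\\-1\end{bmatrix},\qquad r=Ax-b,\qquad
t=\begin{bmatrix}-(\wt A\wt C^\dag)^Tr\\ r\end{bmatrix},\qquad
J=\begin{bmatrix}0_p&0\\0&I_q\end{bmatrix},
\end{equation}
we have
\begin{equation}\label{pair}
\wt Lz=Jt,\qquad \wt L^Tt=\lambda z .
\end{equation}
\end{lem}

\begin{proof}
Let $Cy=d$ and $w=[y^T\ \ {-1}]^T$. The smallest correction satisfying
$[E\ \ f]w=-\wt Aw$ is $-\wt Aww^T/\|w\|_2^2$, and its norm is
$\|\wt Aw\|_2/\|w\|_2\ge\wt\sigma$. Equality holds exactly when $w$ lies in the
null space of the positive semidefinite form $w^T(\wt A^T\wt A-\lambda I)w$ on
$\ker\wt C$. This null space is nonzero by the definition of $\wt\sigma$. Since
$\overline\sigma>\wt\sigma$, none of its nonzero vectors has last entry $0$. It is
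therefore a line containing exactly one vector $z=[x^T\ \ {-1}]^T$, and $x$ is the
unique solution.

As $z$ is in the null space of the form, $\wt A^Tr-\lambda z$ is orthogonal to
$\ker\wt C$. The projector $\wt C^T(\wt C^\dag)^T$ fixes this vector and
annihilates $z$, so $\wt A^Tr-\lambda z=\wt C^T(\wt A\wt C^\dag)^Tr$. This is the
second equation in \eqref{pair}. The first says that $\wt Cz=0$ and $\wt Az=r$.
\end{proof}

\section{First order perturbation of the TLSE solution}

Let $D=[\Delta L\quad\Delta h]$ be a perturbation of $\wt L$, so that all of
$A,b,C,d$ may change. A hat marks a quantity that belongs to the data $\wt L+D$.
We put $\Delta x=\wh x-x$ and $\Delta\lambda=\wh\lambda-\lambda$. In the next
lemma $D$ need not be small.

\begin{lem}\label{lem:exact}
If $\wt L$ and $\wt L+D$ are generic, then $x=Nh$ and
\begin{align}
\Delta x&=\Delta\lambda\,\cK\wh x-ND\wh z-\cK\,\Delta L^T\,\wh t,\label{ex}\\
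\Delta\lambda\;z^T\wh z&=\wh t^{\,T}Dz+t^TD\wh z.\label{el}
\end{align}
\end{lem}

\begin{proof}
Let $P=Q_2Q_2^T=I_n-C^\dag C$. By \eqref{def}, $\cK A^TAP=P+\lambda\cK$ and
$\cK C^T=0$. Hence
\[
NL=I_n-P+\cK A^TAP=I_n+\lambda\cK,\qquad NJ=[0\quad\cK A^T]=\cK L^T .
\]
For the perturbed data, \eqref{pair} gives $L\wh x-h+D\wh z=J\wh t$ and
$L^T\wh t=\wh\lambda\wh x-\Delta L^T\wh t$. Multiply the first equation by $N$ and
insert the second:
\[
(I_n+\lambda\cK)\wh x-Nh+ND\wh z=\cK\big(\wh\lambda\wh x-\Delta L^T\wh t\,\big).
\]
The case $D=0$ gives $x=Nh$, and the general case is then \eqref{ex}. Next,
\eqref{pair} for the two problems gives
\[
\wh\lambda\,\wh z^{\,T}z=\wh t^{\,T}(\wt L+D)z=\wh t^{\,T}Jt+\wh t^{\,T}Dz,\qquad
\lambda\,z^T\wh z=t^T\wt L\wh z=t^TJ\wh t-t^TD\wh z .
\]
Subtracting yields \eqref{el}.
\end{proof}

\begin{thm}[Liu and Jia {\cite[Theorem~3.4]{lj}}]\label{thm:main}
Let $[L\quad h]$ satisfy \eqref{gen}. Then the TLSE solution is unique and
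Fr\'echet differentiable in a neighborhood of $[L\quad h]$, and
\[
\Delta x=K_{L,h}\vc([\Delta L\quad\Delta h])
+\cO(\|[\Delta L\quad\Delta h]\|_F^2),\qquad K_{L,h}=H_1G(x)-H_2 .
\]
Here $G(x)=[x^T\quad{-1}]\otimes I_m$ and, with $\rho^2=1+\|x\|_2^2$ and $t$ as in
\eqref{zt},
\[
H_1=2\rho^{-2}\cK xt^T-[C_A^\dag\quad\cK A^T],\qquad
H_2=\cK\big([I_n\quad0_{n\times1}]\otimes t^T\big).
\]
\end{thm}

\begin{proof}
We first check continuity. For $\wh C$ near $C$ the square matrix
$[\wh C^T\ \ Q_2]$ is nonsingular. After Gram--Schmidt orthonormalization, its last
$n-p$ columns are a basis of $\ker\wh C$ that depends continuously on $\wh C$.
The same construction applies to $\wt Q_2$. Thus $\overline\sigma$ and
$\wt\sigma$ are continuous, and the generic data form an open set. On this set
$\cK$, $N$, $x=Nh$ and $t$ are continuous by \eqref{def} and \eqref{zt}.

Now let $\delta=\|D\|_F\to0$. Then $\wh z$ and $\wh t$ are bounded and
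$z^T\wh z\to\rho^2\ge1$. So \eqref{el} gives $\Delta\lambda=\cO(\delta)$, and
\eqref{ex} gives $\Delta x=\cO(\delta)$. Also $\wh t-t=\cO(\delta)$, because
\eqref{zt} expresses $t$ as a rational function of $x$ and the data, with the
nonzero denominator $\det(\wt C\wt C^T)$. Every hatted vector in \eqref{ex} and
\eqref{el} is multiplied by a factor of size $\cO(\delta)$, so removing the hats
costs $\cO(\delta^2)$. Thus \eqref{el} becomes
$\Delta\lambda=2\rho^{-2}t^TDz+\cO(\delta^2)$, and \eqref{ex} becomes
\begin{equation}\label{first}
\Delta x=(2\rho^{-2}\cK xt^T-N)Dz-\cK\,\Delta L^Tt+\cO(\delta^2)
=H_1Dz-\cK\,\Delta L^Tt+\cO(\delta^2).
\end{equation}
This is the stated expansion, since $Dz=G(x)\vc(D)$ and
$\Delta L^Tt=([I_n\ \ 0]\otimes t^T)\vc(D)$. It holds at every point of the open
set of generic data, so the solution is Fr\'echet differentiable throughout that
set.
\end{proof}

Separating the columns that act on $\Delta L$ from those that act on $\Delta h$
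gives the second form of the derivative \cite[Theorem~3.5]{lj},
\begin{equation}\label{second}
K_{L,h}=[\,x^T\otimes H_1-\cK\otimes t^T\qquad{-H_1}\,].
\end{equation}

\begin{remark}
The proof never divides by $\wt\sigma$ or $\|r\|_2$, so consistent systems need no
separate treatment. For them $t=0$, and \eqref{first} reads
$\Delta x=N(\Delta h-\Delta Lx)+\cO(\delta^2)$.
\end{remark}

\begin{remark}
For $p=0$ we have $t=r$, $\cK=(A^TA-\lambda I_n)^{-1}$ and $N=\cK A^T$. Then
\eqref{first} is the TLS formula of \cite{bg,lij}. That formula is an input to the
proof in \cite{lj}, whereas here it is obtained as a special case.
\end{remark}

\section{Formulae and upper bounds for the condition numbers}

For completeness we deduce the compact formula of \cite{lj}. Let $x\neq0$ and
$\alpha,\beta>0$, and measure the data by
$\|[L\ \ h]\|_{\mathcal F}=\|[\alpha L\ \ \beta h]\|_F$. By
Theorem~\ref{thm:main} and \eqref{second}, the normwise condition number is
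\[
\kappa_{\rm n}:=\lim_{\eta\to0}\
\sup_{\|D\|_{\mathcal F}\le\eta\|\wt L\|_{\mathcal F}}
\frac{\|\Delta x\|_2}{\eta\|x\|_2}
=\|K_{\alpha,\beta}\|_2\frac{\|\wt L\|_{\mathcal F}}{\|x\|_2},\qquad
K_{\alpha,\beta}=\Big[\frac{x^T\otimes H_1-\cK\otimes t^T}{\alpha}\quad
{-\frac{H_1}{\beta}}\Big].
\]
The matrix $M$ below comes from a lemma of Diao, quoted in \cite[Lemma~4.1]{lj}.
We verify the formula by forming a Gram matrix, as is done for the mixed least
squares--TLS problem in \cite[Theorem~3]{lzs}.

\begin{cor}[{\cite[Theorem~4.2]{lj}}]
Assume \eqref{gen}, $x\ne0$ and $t\ne0$. Put $u=t/\|t\|_2$, $v=x/\|x\|_2$,
$c_1=\pm(\beta^2/\alpha^2+\|x\|_2^{-2})^{1/2}$, $c_2=c_1\pm\|x\|_2^{-1}$ and
\[
Z=\Big[-\frac{\|x\|_2}{\beta}H_1\quad\frac{\|t\|_2}{\alpha}\cK\Big],\qquad
M=\begin{bmatrix}c_1I_m-c_2uu^T&\frac\beta\alpha uv^T\\0&I_n\end{bmatrix}.
\]
Then
\[
\kappa_{\rm n}=\|ZM\|_2\frac{\|\wt L\|_{\mathcal F}}{\|x\|_2}
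\le\Big(\frac{\|x\|_2}{\beta}\|H_1\|_2+\frac{\|t\|_2}{\alpha}\|\cK\|_2\Big)
\frac{\|\wt L\|_{\mathcal F}}{\|x\|_2}
\sqrt{\max\{1,c_1^2\}+\frac\beta\alpha},
\]
and in this bound
$\|x\|_2\|H_1\|_2\le2\|\cK\|_2\|t\|_2+\|x\|_2(\|C_A^\dag\|_2+\|\cK A^T\|_2)$.
\end{cor}

\begin{proof}
Since $(c_1-c_2)^2+\beta^2/\alpha^2=c_1^2$, we have
\[
MM^T=\begin{bmatrix}c_1^2I_m&\frac\beta\alpha uv^T\\[2pt]
\frac\beta\alpha vu^T&I_n\end{bmatrix},\qquad
\|M\|_2^2\le\max\{1,c_1^2\}+\frac\beta\alpha .
\]
Multiplying out shows that $ZMM^TZ^T$ and $K_{\alpha,\beta}K_{\alpha,\beta}^T$
both equal
\[
\Big(\frac{\|x\|_2^2}{\alpha^2}+\frac1{\beta^2}\Big)H_1H_1^T
+\frac1{\alpha^2}\Big(\|t\|_2^2\,\cK^2-H_1tx^T\cK-\cK xt^TH_1^T\Big).
\]
Hence $\|K_{\alpha,\beta}\|_2=\|ZM\|_2\le\|Z\|_2\|M\|_2$. The bounds follow from
the triangle inequality and $\|x\|_2^2\le\rho^2$.
\end{proof}

If instead $|D|\le\eta|\wt L|$ entrywise, the linear term in \eqref{first} is
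bounded entrywise by $\eta\big(|H_1|(|L||x|+|h|)+|\cK||L|^T|t|\big)$. This gives
the upper bounds for the mixed and componentwise condition numbers in
\cite[Section~4]{lj}.

\section{A numerical example}

The following example checks the signs in \eqref{first}. Let
\[
A=\begin{bmatrix}0&1\\1&1\\0&0\end{bmatrix},\qquad
b=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad C=[1\quad0],\qquad d=0 .
\]
Then $\overline\sigma^2=2$, $\lambda=1$, $x=(0,1)^T$, $t=(-1,0,1,-1)^T$,
$\cK=\operatorname{diag}(0,1)$ and $C_A^\dag=(1,-1)^T$. Replace $C$ by
$[1\ \ {-\varepsilon}]$ with $\varepsilon$ small, so that
$Dz=(-\varepsilon,0,0,0)^T$. The three terms of \eqref{first} are
\[
2\rho^{-2}\cK xt^TDz=\begin{bmatrix}0\\\varepsilon\end{bmatrix},\qquad
-NDz=\begin{bmatrix}\varepsilon\\-\varepsilon\end{bmatrix},\qquad
-\cK\,\Delta L^Tt=\begin{bmatrix}0\\-\varepsilon\end{bmatrix},
\]
and their sum is $(\varepsilon,-\varepsilon)^T$. On the other hand,
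$\wh x=(\varepsilon y,y)^T$, where $y$ minimizes
\[
\frac{(y-1)^2+(1+\varepsilon)^2y^2+1}{1+(1+\varepsilon^2)y^2}.
\]
The minimizer is the positive root of
$(1+\varepsilon^2)y^2+(2\varepsilon-\varepsilon^2)y=1$. Hence
$y=1-\varepsilon+\cO(\varepsilon^2)$ and
$\Delta x=(\varepsilon,-\varepsilon)^T+\cO(\varepsilon^2)$, as predicted.

\section{Conclusion}

For generic data, the first order perturbation formula of the TLSE solution is
the linearization of the exact identities \eqref{ex} and \eqref{el}. Both come
from the optimality conditions by matrix multiplication. Together with continuity
they give the differentiability of the solution, its derivative and the quadratic
remainder in one argument. We have treated a single right-hand side, as in
\cite{lj}; the multidimensional problem of \cite{ljw} is not covered.

\end{document}
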